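\documentclass[a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The Number of Design Points Needed to Identify Two Anisotropic RBF Kernels in Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of two radial basis function (RBF) kernels is a standard Gaussian process model for a short-term and a long-term trend. Kim and Lee showed that, for isotropic kernels, four distinct distances determine all four parameters, so that three design points are enough in any dimension $d$. We show that this agreement with the parameter count does not extend to anisotropic kernels, and we find the smallest size of a design on which every parameter value is identified. For general anisotropy it is $2d+O(\sqrt d)$, where the count predicts about $\sqrt2\,d$. With one length scale per coordinate it is $\sqrt{6d}+O(1)$, where the count predicts about $2\sqrt d$; here we obtain the exact value for all $d$ outside a set of density zero. The lower bounds hold for every design. The upper bounds hold for almost every design and are derived from the Ax--Schanuel theorem.
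\end{abstract}

\noindent\textit{Keywords}: Anisotropy, Ax--Schanuel theorem, Design, Gaussian process, Identifiability.

\section{Introduction}

In Gaussian process regression (GPR), effects that act on different scales are usually represented by adding covariance kernels. With several covariates, the summands are seldom isotropic. An RBF kernel is given either one length scale per coordinate, which is known as automatic relevance determination (ARD), or a full matrix of inverse squared length scales \citep{rw}.

The fitted summands can be interpreted only if the kernel matrix at the observed covariates determines them. \citet{kimlee} studied this question for finite designs. They proved that a sum of two isotropic RBF kernels on $\R^d$ is identifiable as soon as the design has four distinct distances, zero included. Since the model has four parameters, nothing is wasted. A design of $n$ points supplies up to $\binom n2+1$ distinct kernel entries, and one may hope that anisotropic models are also identified, at least on a well-chosen design, once this number reaches the number of parameters.

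We show that this hope fails and determine by how much. For full anisotropy and $d\ge6$, we construct two different models with the same kernel matrix on any given $2d-\lfloor\sqrt d\rfloor$ points. We then prove that almost every design with at least $2d+7\sqrt d+26$ points identifies the model. For ARD kernels the threshold is $\sqrt{6d}+O(1)$ points. As $d\to\infty$, the number of pairs in a smallest identifying design is therefore $3/2$ times the number of parameters for ARD kernels, and twice that number for full anisotropy.

Later work on kernel identifiability, such as \citet{chen} for Mat\'ern mixtures and \citet{qaqish} for holomorphic kernels, concerns the law of the whole process. For finite data, a general principle says that $2N+1$ independent generic measurements identify an analytic model with $N$ parameters, provided that all measurements together do \citep{sontag,amir,alberti}. Applied to the differences from one base point, it gives designs with order $d^2$ points for full anisotropy and order $d$ points for ARD. These are the squares of the correct orders. \citet{cuyt} recover an exponential sum, under additional conditions, from as many samples as it has parameters, but they choose the sampling locations. Here the locations are all the differences of $n$ points. They are strongly dependent, and the difficulty in the upper bounds is to use them all.

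Several tools are borrowed. The identity behind our construction is a switching configuration of the kind used in discrete tomography \citep[see][]{matousek}; the new point is that one can be fitted to any design with nearly $2d$ points. The ARD lower bound is a short application of the theorems of \citet{agj} and \citet{davis} on projective spaces. Such topological obstructions are familiar from $k$-regular maps \citep{chisholm} and quantum tomography \citep{hmw}, and we claim no new topology. For the upper bounds we use the theorem of \citet{ax} to count independent exponential equations, in the spirit of \citet{zilber} and \citet{bkw}. We combine it with an inequality for the supports of two quadratic forms, Lemma \ref{lem:overlap}, which produces the constant $2$.

Section \ref{sec:results} defines the models and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:examples} contains numerical examples, and Section \ref{sec:discussion} lists what remains open.

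\section{Identifiability of Anisotropic 2-RBF Mixed Kernel Models}\label{sec:results}

\subsection{Notation}

A \emph{design} is a tuple $(x_1,\dots,x_n)$ of points of $\R^d$. ``Almost every design'' refers to Lebesgue measure on $\R^{nd}$. We observe $y_i=f(x_i)+\epsilon_i$, where the errors are independent $N(0,\sigma_0^2)$ variables and $f$ is an independent centered Gaussian process with kernel
\[
K(x,x')=\sum_{j=1}^2\sigma_j^2\exp\{-(x-x')^TA_j(x-x')\}.
\]
Here $\sigma_1,\sigma_2>0$, and $A_1\ne A_2$ are positive definite. The parameter is the unordered pair $\{(\sigma_1,A_1),(\sigma_2,A_2)\}$. The matrices are scalar in the \emph{isotropic} model, diagonal in the \emph{ARD} model, and unrestricted in the \emph{full} model. These models have $4$, $2d+2$ and $d^2+d+2$ real parameters, respectively.

Following \citet{kimlee}, we say that a design \emph{identifies} a model if distinct parameters always give distinct kernel matrices $G=[K(x_i,x_j)]$. Let $n_{\rm iso}(d)$, $n_{\rm ARD}(d)$ and $n_{\rm full}(d)$ be the smallest sizes of identifying designs. The theorem of Kim and Lee gives $n_{\rm iso}(d)=3$.

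Let $E$ be the set of the $m=\binom n2$ pairs of distinct indices. For a symmetric matrix $B$ and $e=\{i,j\}\in E$, write
\[
B[e]=(x_i-x_j)^TB(x_i-x_j).
\]
We also write $a_+=\max(a,0)$.

\subsection{Smallest identifying designs}

\begin{theorem}[Full anisotropy]\label{thm:full}
\leavevmode
\begin{enumerate}
\item[(a)] If $d\ge6$ and $n\le2d-\lfloor\sqrt d\rfloor$, no design identifies the full model, even if it is known that $\sigma_1=\sigma_2=1$.
\item[(b)] If $n\ge2d+7\sqrt d+26$, then for almost every design the off-diagonal entries of $G$ determine the parameter of the full model.
\end{enumerate}
In particular, $n_{\rm full}(d)=2d+O(\sqrt d)$.
\end{theorem}

In part (b), and in part (b) of the next theorem, the exceptional set of designs does not depend on the parameter. Since the diagonal is not used, an unknown noise variance $\sigma_0^2$ is identified as well.

\begin{theorem}[ARD kernels]\label{thm:ard}
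\leavevmode
\begin{enumerate}
\item[(a)] If $d\ge3$ and $\binom n2\le3d-6\log_2d$, no design identifies the ARD model, even if it is known that $\sigma_1=\sigma_2=1$.
\item[(b)] If $\binom n2>2d+3+\max(d,9n)$, then for almost every design the off-diagonal entries of $G$ determine the parameter of the ARD model.
\end{enumerate}
\end{theorem}

For large $d$, the gap between these two conditions is smaller than the number of pairs contributed by one extra point.

\begin{corollary}\label{cor:exact}
Let $n_0(d)$ be the least $n$ with $\binom n2\ge3d+4$. For $d\ge700$, the number $n_{\rm ARD}(d)$ is $n_0(d)$ or $n_0(d)-1$. It equals $n_0(d)$ for all but $O(\sqrt D\log D)$ of the dimensions $d\le D$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:full}(a)}

We construct nonzero symmetric matrices $P,Q$ such that
\begin{equation}\label{eq:PQ}
P[e]\,Q[e]=0\qquad\text{for all }e\in E.
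\end{equation}
Put $k=\lfloor\sqrt d\rfloor+1$. Then $k^2>d$, and $2k\le d$ because $d\ge6$. By adding points we may assume that $n=2d-k+1$. Split the design into a group $U$ of $d-2k+1$ points and a group $V$ of $d+k$ points. Split $V$ further into $V_0,V_1,V_2$, of sizes $d-k,k,k$.

Any $d$ points lie on a hyperplane. Hence, for $i=1,2$, some nonzero linear form $\ell_i$ is constant on $V_0\cup V_i$. Define $Q\ne0$ by $z^TQz=\ell_1(z)\ell_2(z)$. Then $Q[e]=0$ for all pairs within $V$, except possibly the $k^2$ pairs that join $V_1$ to $V_2$.

The differences within $U$ span at most $d-2k$ dimensions. So there is a surjective linear map $\pi:\R^d\to\R^{2k}$ that is constant on $U$. Fix $u\in U$. The quadratic forms on $\R^{2k}$ form a space of dimension $2k^2+k>d+k+k^2$. One of them, $P_0\ne0$, therefore vanishes at all the vectors
\[
\pi(v-u)\quad(v\in V),\qquad \pi(v_1-v_2)\quad(v_1\in V_1,\ v_2\in V_2).
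\]
Define $P$ by $z^TPz=P_0(\pi z)$. It is nonzero because $\pi$ is onto. We have $P[e]=0$ whenever $e$ meets $U$ or joins $V_1$ to $V_2$. This proves \eqref{eq:PQ}.

Take any positive definite $A$. Rescale $P$ and $Q$ by nonzero factors so that $P\ne\pm Q$ and the matrices $A+P$, $A+Q$, $A+P+Q$ are positive definite. By \eqref{eq:PQ},
\[
\exp(-A[e])\{1-\exp(-P[e])\}\{1-\exp(-Q[e])\}=0\qquad(e\in E).
\]
Expanding the product shows that the distinct pairs $\{A,A+P+Q\}$ and $\{A+P,A+Q\}$, with unit variances, give the same off-diagonal entries. Both diagonals equal $2$. \qed

\subsection{Proof of Theorem \ref{thm:full}(b)}

If identifiability fails on a non-null set of designs, then the confounded parameters can be chosen as analytic functions of the design. We bound their transcendence degree from below by the theorem of Ax and from above by linear algebra, and show that the bounds conflict.

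Lemmas \ref{lem:section}--\ref{lem:main} are also used for Theorem \ref{thm:ard}. In them, $n\ge2$ and $\cA$ is the space of symmetric matrices for the full model, or of diagonal matrices for the ARD model.

\begin{lemma}\label{lem:section}
Suppose that the designs on which two distinct parameters give the same off-diagonal entries do not form a null set. Then there are an open ball $\Omega\subset\R^{nd}$, a number $s\in\{1,2,3\}$, signs $\varepsilon_j$, and real analytic maps $\lambda_j:\Omega\to\R$ and $A_j:\Omega\to\cA\setminus\{0\}$ such that
\begin{equation}\label{eq:relation}
1+\sum_{j=1}^s\varepsilon_j\exp(\lambda_j-A_j[e])=0\quad\text{on }\Omega,\qquad\text{for all }e\in E.
\end{equation}
\end{lemma}

\begin{proof}
At such a design, subtract the two kernels and collect terms with equal matrices. At most four nonzero terms remain. At least two remain, because the parameters differ and a single exponential cannot vanish. Dividing by one term gives the equations \eqref{eq:relation} at that design, where the $A_j$ now denote nonzero differences of the original matrices.

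For fixed $s$ and fixed signs, the solutions $(x,\lambda,A)$ with all $A_j\neq0$ form a real analytic subset of an open set. Such a set is a countable union of analytic submanifolds. One of these submanifolds must have a non-null projection to the space of designs. By Sard's theorem, the projection is a submersion at some point, so it has a local analytic section.
\end{proof}

From now on we assume \eqref{eq:relation}. Let $\cO$ be the integral domain of real analytic functions on $\Omega$. Quantities such as $A_j[e]$ are elements of $\cO$, and linear relations among them are identities on $\Omega$. We work in the fraction field of $\cO$. It contains the field $\K$ of real rational functions of the $nd$ design coordinates. Adjoining a matrix to a field means adjoining its entries.

Call $e$ \emph{reducible} if a proper subsum of \eqref{eq:relation} containing the term $1$ vanishes identically. The complementary subsum then vanishes too, so both have two terms. Thus, if a reducible pair exists, we have $s=3$ and may number the terms so that the signs are $(-,-,+)$. In this case put
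\[
P=A_1,\qquad Q=A_2,\qquad T=A_3-A_1-A_2.
\]
According to which term cancels the $1$, the reducible pairs split into disjoint sets $E_P,E_Q$ with
\begin{equation}\label{eq:reducible}
P[e]=\lambda_1\ \text{ on }E_P,\qquad Q[e]=\lambda_2\ \text{ on }E_Q,\qquad T[e]=\lambda_3-\lambda_1-\lambda_2\ \text{ on }E_P\cup E_Q.
\end{equation}
If no pair is reducible, put $E_P=E_Q=\emptyset$ and let $(P,Q,T)$ list $A_1,\dots,A_s$, with repetitions if $s<3$. In both cases $P$ and $Q$ are nonzero, and $P,Q,T$ have the same integer span as the $A_j$. As indices, $P,Q,T$ are always three different labels.

Put $g=n-1$. The $g$ pairs $\{i,n\}$ are \emph{star} pairs, and the others are \emph{inner} pairs. Order $E$ by listing first the star pairs and then the inner pairs by increasing weight $w(\{i,j\})=2^i+2^j$. For an irreducible pair $e$, define
\[
\Lambda_e=\R+\operatorname{span}_\Q\{\lambda_j,\ A_j[e']:\ j\le s,\ e'\text{ irreducible and earlier than }e\};
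\]
the $\lambda_j$ are included even if there is no such $e'$. Call $e$ \emph{old} if all $A_j[e]$ lie in $\Lambda_e$, and \emph{new} otherwise. This gives a partition
\[
E=E_P\cup E_Q\cup E_{\rm old}\cup E_{\rm new},\qquad c:=|E_{\rm new}|.
\]
Set
\[
D_P=E_P\cup E_{\rm old},\qquad D_Q=E_Q\cup E_{\rm old},\qquad D_T=E_P\cup E_Q\cup E_{\rm old}.
\]
The definitions and \eqref{eq:reducible} give two facts.
\begin{enumerate}
\item[(F1)] For $B\in\{P,Q,T\}$ and $e\in D_B$, the function $B[e]$ is a real linear combination of $1$, the $\lambda_j$, and the values of $P,Q,T$ at earlier pairs.
\item[(F2)] The functions $P[e]$ with $e\notin E_Q$ span a real space of dimension at most $3c+4$. Indeed, they lie in the span of $1$, the $\lambda_j$, and the $A_j[e']$ with $e'$ new.
\end{enumerate}

The result of \citet[Theorem 3]{ax} that we need is the following. If $f_1,\dots,f_t\in\cO$ are linearly independent over $\Q$ modulo constants, and $J$ is their Jacobian matrix, then
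\begin{equation}\label{eq:ax}
\trdeg_\R\R(f_1,\dots,f_t,\exp f_1,\dots,\exp f_t)\ge t+\rank J.
\end{equation}

\begin{lemma}\label{lem:ax}
We have $c\le\trdeg_\K\K(\lambda_1,\dots,\lambda_s,P,Q,T)$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the $\Q$-space spanned by $\R$, the $\lambda_j$, and all $A_j[e]$ with $e$ irreducible. Let $f=(f_1,\dots,f_t)$ represent a basis of $\Lambda/\R$, and let $\xi$ be the tuple of design coordinates. For rational vectors $a\ne0$ and $b$, at most one real $\theta$ makes $\theta\,a\cdot\xi+b\cdot f$ constant. So we can choose $\theta\ne0$ such that the tuple $(\theta\xi,f)$ is linearly independent over $\Q$ modulo constants. Its Jacobian has rank $nd$. By \eqref{eq:ax}, the field $\R(\xi,\exp\theta\xi,f,\exp f)$ has transcendence degree at least $t+2nd$. The first $2nd$ generators account for at most $2nd$ of this, and hence
\begin{equation}\label{eq:relax}
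\trdeg_\K\K(\Lambda,\exp\Lambda)\ge t.
\end{equation}

Next we show that
\begin{equation}\label{eq:defect}
\trdeg_\R\R(\exp\Lambda)\le t-c.
\end{equation}
Build $\Lambda$ from $\R$ by adjoining first the $\lambda_j$ and then the values at the irreducible pairs, in order. A step that increases the dimension by $q$ increases the transcendence degree of the exponentials by at most $q$. It suffices to improve this to $q-1$ at each new pair $e$.

The images of the $A_j[e]$ modulo $\Lambda_e$ generate a free abelian group of rank $q\ge1$. Let $h_1,\dots,h_q$ represent a basis of it. Equation \eqref{eq:relation} is a Laurent polynomial relation among $\exp h_1,\dots,\exp h_q$ over the field $\R(\exp\Lambda_e)$. Its constant coefficient is the sum of $1$ and the terms with $A_j[e]\in\Lambda_e$. This is a proper subsum because $e$ is new, and it is nonzero because $e$ is irreducible. So the relation is nontrivial, which proves \eqref{eq:defect}.

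By \eqref{eq:relax} and \eqref{eq:defect}, $\trdeg_\K\K(\Lambda)\ge c$. Finally, $\Lambda$ is contained in the field in the statement.
\end{proof}

To bound this transcendence degree from above, put $u_i=x_i-x_n$ for $i\le g$. By a \emph{graph} we mean a set of edges $\{i,j\}$ with $1\le i\le j\le g$. Loops are allowed, and the loop $\{i,i\}$ has weight $2^i+2^i$. The other edges are the inner pairs. For an edge $e=\{i,j\}$ write $B\ip e=B\ip{i,j}=u_i^TBu_j$, so that
\begin{equation}\label{eq:polar}
B[\{i,n\}]=B\ip{i,i},\qquad B[\{i,j\}]=B\ip{i,i}+B\ip{j,j}-2B\ip{i,j}.
\end{equation}
Say that $B$ is \emph{supported on} a graph $H$ if $B\ip e=0$ for every edge $e\notin H$. Define
\[
\nu(H)=\dim_\K\{B\in\cA\otimes\K:\ B\text{ is supported on }H\}.
\]
This quantity is nondecreasing in $H$. The next lemma is the usual passage to initial forms.

\begin{lemma}\label{lem:triangular}
Let $H_1,\dots,H_t$ be graphs. Consider a homogeneous linear system for $B_1,\dots,B_t\in\cA\otimes\K$ with one equation for each index $a$ and each edge $e\notin H_a$. Suppose that this equation expresses $B_a\ip e$ as a real linear combination of values $B_b\ip{e'}$ with $w(e')<w(e)$. Then the solution space, over $\K$ or any extension field, has dimension at most $\sum_a\nu(H_a)$.
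\end{lemma}

\begin{proof}
The coefficient matrix $M(u)$ is polynomial in $u=(u_1,\dots,u_g)$. Its rank over $\K$, or over an extension, is its largest rank at a real point. Let $M_0(u)$ be the matrix of the system $B_a\ip e=0$, $e\notin H_a$, and take a real $u$ at which $M_0$ has largest rank. In $M(u)$, replace $u_i$ by $\tau^{2^i}u_i$ and divide each row belonging to an edge $e$ by $\tau^{w(e)}$. The result tends to $M_0(u)$ as $\tau\to\infty$. Thus $\rank_\K M\ge\rank_\K M_0$, and the kernel of $M_0$ has dimension $\sum_a\nu(H_a)$.
\end{proof}

\begin{lemma}\label{lem:main}
For $B\in\{P,Q,T\}$, let $g_B$ be the number of star pairs outside $D_B$, and let $H_B$ be the graph of inner pairs outside $D_B$. Then
\[
c\le3+\sum_{B\in\{P,Q,T\}}\bigl(g_B+\nu(H_B)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\K_1$ be generated over $\K$ by the $\lambda_j$ and the values of $P,Q,T$ at the star pairs. These pairs come first in the order, so (F1) gives $\trdeg_\K\K_1\le3+\sum_Bg_B$.

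By \eqref{eq:polar}, each $B\ip{i,i}$ lies in $\K_1$. For an inner pair $e\in D_B$, (F1) and \eqref{eq:polar} express $B\ip e$ as an element of $\K_1$ plus a real combination of $P\ip{e'},Q\ip{e'},T\ip{e'}$ with $w(e')<w(e)$. Hence $(P,Q,T)$ solves a linear system over $\K_1$ whose homogeneous part is covered by Lemma \ref{lem:triangular}, with the graphs $H_P,H_Q,H_T$. All entries of $P,Q,T$ are therefore affine functions over $\K_1$ of at most $\sum_B\nu(H_B)$ of those entries. Now apply Lemma \ref{lem:ax}.
\end{proof}

For the rest of this subsection, $\cA$ is the space of all symmetric matrices, and
\[
g=2d+r,\qquad r\ge1.
\]
The next lemma says that two supports must then overlap in more edges than there are degrees of freedom.

\begin{lemma}\label{lem:overlap}
If $\nu(H)>0$ and $\nu(H')>0$, then
\[
\nu(H)+\nu(H')+\nu(H\cap H')\le|H\cap H'|-r^2/2.
\]
\end{lemma}

\begin{proof}
Any $d$ of the $u_i$ form a basis of $\K^d$. So $B$ is determined by the symmetric $g\times g$ array $(B\ip{i,j})$, each row of which has the form $(u_j^Tz)_{j\le g}$ with $z\in\K^d$. Put $\delta=g-d=d+r$. The vectors of this form that vanish outside $h$ given positions make up a space of dimension $(h-\delta)_+$. In particular, a nonzero row has more than $\delta$ nonzero entries.

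Delete from $H$ every edge at which all matrices supported on $H$ vanish, and do the same for $H'$. This leaves the three dimensions unchanged and does not increase $|H\cap H'|$. Count a loop once in the degree of its vertex. Every non-isolated vertex of $H$ or $H'$ now has degree greater than $\delta$ in that graph. Let $S,S'$ be the two sets of non-isolated vertices, and let $I=S\cap S'$. Since $|S|,|S'|>\delta$, we have
\begin{equation}\label{eq:I}
|I|>2\delta-g=r,\qquad |S\setminus I|<d,\qquad |S'\setminus I|<d.
\end{equation}
All edges of $H\cap H'$ lie within $I$. For $v\in I$, let $h_v,h_v',h_v''$ be its degrees in $H,H',H\cap H'$, and put
\[
a_v=h_v-\delta,\qquad a_v'=h_v'-\delta,\qquad a_v''=(h_v''-\delta)_+.
\]
From $h_v+h_v'-g\le h_v''\le\min(h_v,h_v')$ we obtain
\begin{equation}\label{eq:degrees}
a_v+a_v'\le h_v''-r,\qquad a_v''\le\min(a_v,a_v').
\end{equation}
In particular $h_v''>0$.

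Let $J$ be one of the three graphs, and let $b_v$ be the corresponding number $a_v$, $a_v'$ or $a_v''$. Order $I$ uniformly at random. Starting from the space of matrices supported on $J$, require the rows indexed by $I$ to vanish, one after another. Let $Y_v$ be the number of $J$-neighbors of $v$ in $I$ that precede $v$. When $v$ is reached, the entries of its row at these neighbors already vanish by symmetry. So this step lowers the dimension by at most $(b_v-Y_v)_+$. At the end, every row has fewer than $d$ nonzero entries by \eqref{eq:I}, so the remaining space is zero.

The variable $Y_v$ is uniform on $\{0,\dots,k_v\}$, where $k_v$ is the number of $J$-neighbors of $v$ in $I\setminus\{v\}$. Since $J\supset H\cap H'$, we have $k_v+1\ge h_v''$. Taking expectations gives
\[
\nu(J)\le\sum_{v\in I}\frac{b_v(b_v+1)}{2h_v''}.
\]
By \eqref{eq:degrees}, $a_v''(a_v''+1)\le2a_va_v'$, and consequently
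\[
a_v(a_v+1)+a_v'(a_v'+1)+a_v''(a_v''+1)\le(a_v+a_v')(a_v+a_v'+1)\le(h_v''-r)h_v''.
\]
The sum of the three dimensions is thus at most $\sum_{v\in I}(h_v''-r)/2$. To finish, use $\sum_vh_v''\le2|H\cap H'|$ and $|I|>r$.
\end{proof}

\begin{lemma}\label{lem:support}
Let $B\ne0$ be a symmetric matrix over $\cO$, and let $Z$ be a set of inner pairs. If the functions $B[e]$, $e\in Z$, span a real space of dimension at most $t$, then there is a graph $H$ with $\nu(H)>0$ and $|H\cap Z|\le t+g$.
\end{lemma}

\begin{proof}
By \eqref{eq:polar}, the functions $B\ip e$, $e\in Z$, span a real space of dimension at most $t+g$. Start with all edges, including the loops. Remove each $e\in Z$ for which $B\ip e$ lies in the real span of the $B\ip{e'}$ with $e'\in Z$ and $w(e')<w(e)$. The resulting graph $H$ has at most $t+g$ edges in $Z$. The matrix $B$ is a nonzero solution of a system as in Lemma \ref{lem:triangular}, so $\nu(H)\ge1$.
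\end{proof}

We can now finish the proof. The graphs of Lemma \ref{lem:main} satisfy
\[
H_P\subset E_Q\cup E_{\rm new},\qquad H_Q\subset E_P\cup E_{\rm new},\qquad H_T=H_P\cap H_Q\subset E_{\rm new}.
\]
Since $g_B\le n-1$, that lemma gives
\begin{equation}\label{eq:fullmain}
c\le3n+\nu(H_P)+\nu(H_Q)+\nu(H_T).
\end{equation}
Apply Lemma \ref{lem:support} to $Q$ and the inner pairs in $E_Q$. By \eqref{eq:reducible} we may take $t=1$. We obtain a graph $H^*$ with $\nu(H^*)>0$ and $|H^*\cap E_Q|\le n$.

Case I. Suppose $\nu(H_P)>0$ and $\nu(H_Q)>0$. Then \eqref{eq:fullmain} and Lemma \ref{lem:overlap} give $c\le3n+c-r^2/2$. Hence $r^2\le6n$.

Case II. Suppose $\nu(H_P)>0$ and $\nu(H_Q)=0$. Then $\nu(H_T)=0$. Since $|H_P\cap H^*|\le c+n$, Lemma \ref{lem:overlap} gives $\nu(H_P)\le c+n-r^2/2$. By \eqref{eq:fullmain}, $r^2\le8n$. The same argument applies with $P$ and $Q$ exchanged.

Case III. Suppose $\nu(H_P)=\nu(H_Q)=0$. Then $\nu(H_T)=0$ and $c\le3n$. Apply Lemma \ref{lem:support} to $P$ and the inner pairs outside $E_Q$. By (F2) we may take $t=9n+4$. We obtain a graph $H^{**}$ with $\nu(H^{**})>0$ and at most $10n+3$ inner pairs outside $E_Q$. Counting the pairs in $E_Q$, the other inner pairs, and the loops gives
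\[
|H^*\cap H^{**}|\le n+(10n+3)+(n-1)=12n+2.
\]
Lemma \ref{lem:overlap} now yields $2\le12n+2-r^2/2$, that is, $r^2\le24n$.

In every case $r^2\le24n=24(2d+r+1)$, or $r(r-24)\le48d+24$. But the hypothesis of the theorem says that $r\ge7\sqrt d+25$, and then $r(r-24)>49d+25$. This contradiction proves Theorem \ref{thm:full}(b). \qed

\subsection{Proof of Theorem \ref{thm:ard}(a)}

We use two published results. Write $\alpha(b)$ for the number of ones in the binary expansion of $b$.
\begin{enumerate}
\item[(T1)] If $N>\mu>1$ and there is a continuous map $S^\mu\times S^\mu\to S^N$ that is odd in each variable, then $\R P^\mu$ immerses in $\R^N$. This is due to \citet{agj}; see also \citet[Sections 5 and 6]{fty}.
\item[(T2)] For every $b\ge1$, the space $\R P^{2(b+\alpha(b)-1)}$ does not immerse in $\R^{4b-2\alpha(b)}$ \citep{davis}.
\end{enumerate}

Suppose that a design identifies the ARD model with unit variances. Then the linear map $L:\R^d\to\R^m$ given by $La=(\diag(a)[e])_{e\in E}$ is injective. For unit vectors $p,q\in\R^d$, define
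\[
\Psi(p,q)=\log\cosh L(2p+q)-\log\cosh L(2p-q)\ \in\ \R^m/L(\R^d),
\]
where the functions act coordinatewise. This map is continuous and odd in each variable.

We claim that $\Psi$ has no zero. Otherwise the displayed difference equals $Lz$ for some $z\in\R^d$. Take $a\in\R^d$ with large positive coordinates. The two pairs of diagonals
\[
\{a+z\pm(2p+q)\},\qquad\{a\pm(2p-q)\}
\]
then give the same kernel matrix. Both are admissible because $2p\pm q\ne0$. They differ because $2p+q\ne\pm(2p-q)$. This contradicts identifiability.

Normalizing $\Psi$ gives a map $S^{d-1}\times S^{d-1}\to S^{m-d-1}$ that is odd in each variable. By the Borsuk--Ulam theorem, $m-d\ge d$. Include the target in $S^{m-d}$ and put $\mu=d-1\ge2$. By (T1), $\R P^\mu$ immerses in $\R^{m-d}$.

Let $h=\lfloor\log_2\mu\rfloor$ and $b=\lfloor\mu/2\rfloor-h+1$. Then $1\le b<2^h$, so $\alpha(b)\le h$ and $2(b+\alpha(b)-1)\le\mu$. By (T2),
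\[
m-d\ge4b-2h+1\ge2\mu+3-6h.
\]
Therefore $m>3d-6\log_2d$. \qed

\subsection{Proofs of Theorem \ref{thm:ard}(b) and Corollary \ref{cor:exact}}

Suppose that the conclusion of (b) fails. We use Lemmas \ref{lem:section}--\ref{lem:main} with $\cA$ the space of diagonal matrices. For $k\le d$, let $z^{(k)}$ be the vector of the $k$th coordinates of $u_1,\dots,u_g$. These are $d$ independent vectors of indeterminates. If $q_1,\dots,q_t$ are linearly independent real polynomials on $\R^g$, then
\begin{equation}\label{eq:eval}
\rank_\K\bigl[q_i(z^{(k)})\bigr]_{i\le t,\,k\le d}=\min(t,d),
\end{equation}
because the vectors $(q_1(z),\dots,q_t(z))$, $z\in\R^g$, span $\R^t$. We apply this twice.

First, apply it to the monomials $z_iz_j$ of the edges outside $H_B$. These edges are the $g$ loops and the $|D_B|-(g-g_B)$ inner pairs of $D_B$. Thus $\nu(H_B)=(d-|D_B|-g_B)_+$, and $g_B+\nu(H_B)\le\max(g,d-|D_B|)$. Write $a=|E_P|$, $b=|E_Q|$ and $l=|E_{\rm old}|$, so that $m=a+b+l+c$. Lemma \ref{lem:main} becomes
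\begin{equation}\label{eq:ardmain}
c\le3+\max(g,d-a-l)+\max(g,d-b-l)+\max(g,d-a-b-l).
\end{equation}

Second, let $B\ne0$ be diagonal over $\cO$, and let $Z\subset E$. If the functions $B[e]$, $e\in Z$, span a real space of dimension at most $t$, then
\begin{equation}\label{eq:single}
|Z|\le d-1+t.
\end{equation}
Indeed, otherwise they satisfy $d$ independent real linear relations. The polynomials $z_i^2$ and $(z_i-z_j)^2$, $i<j$, are linearly independent. So the relations read $\sum_kB_{kk}\,q_i(z^{(k)})=0$ with linearly independent $q_1,\dots,q_d$, and \eqref{eq:eval} forces $B=0$. In particular, \eqref{eq:reducible} and \eqref{eq:single} give $a,b\le d$.

Case I. Suppose $d-a-b-l\ge g$. Then \eqref{eq:ardmain} gives $m\le3d+3$.

Case II. Suppose $d-a-b-l<g\le d-b-l$. Then
\[
m\le3+g+d+a+\max(g,d-a-l)\le2d+2g+3.
\]
The same holds with $a$ and $b$ exchanged.

Case III. Otherwise all three maxima equal $g$, so $c\le3n$. By (F2) and \eqref{eq:single}, $m-b\le d+9n+3$. Hence $m\le2d+9n+3$.

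Each case contradicts $m>2d+3+\max(d,9n)$. This proves Theorem \ref{thm:ard}(b).

For the corollary, note that $\sqrt{6d}<n_0\le\sqrt{6d+7}+3/2$. If $d\ge700$, then $9n_0\le d$, so part (b) gives $n_{\rm ARD}(d)\le n_0$. In the same range,
\[
\binom{n_0-2}2=\binom{n_0-1}2-(n_0-2)\le3d+5-\sqrt{6d}\le3d-6\log_2d,
\]
so part (a) gives $n_{\rm ARD}(d)\ge n_0-1$. Equality requires
\[
3d-6\log_2d<\binom{n_0-1}2\le3d+3.
\]
For $d\le D$ there are $O(\sqrt D)$ values of $n_0$, and each allows only $O(\log D)$ such dimensions $d$. \qed

\section{Numerical Examples}\label{sec:examples}

\subsection{A non-identifiable design with four distinct distances}

The mechanism of Theorem \ref{thm:full}(a) can be seen in $\R^3$. Take the points $(0,0,0)$, $(1,0,2)$, $(0,1,2)$ and $(-1,0,2)$. Their distances are $0,\sqrt2,2,\sqrt5$, so they identify the isotropic model. In units of $\log2$, let
\[
A=\diag(1,1,\tfrac12),\qquad P=\diag(1,1,-\tfrac14),\qquad Q=\diag(0,0,\tfrac14).
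\]
Then $P[e]=0$ for the pairs containing the origin, and $Q[e]=0$ for the other pairs. With unit variances, both $\{A,A+P+Q\}$ and $\{A+P,A+Q\}$ give
\[
G=\frac1{256}\begin{pmatrix}512&48&48&48\\48&512&80&17\\48&80&512&80\\48&17&80&512\end{pmatrix}.
\]
The two kernel matrices remain equal if any number of points $(\cos t,\sin t,2)$ are added.

\subsection{Comparison with the parameter count}

For $d=100$, the full model has $10102$ parameters, and $143$ points already supply more kernel entries than that. Nevertheless, every design of $190$ points fails, although it can have $17956$ distinct entries. Almost every design of $296$ points succeeds. The $2N+1$ principle would ask for $20206$ points.

For $d=1024$, the ARD model has $2050$ parameters, and the count suggests $65$ points. We have $\binom{78}2=3003\le3d-60$, while $\binom{79}2=3081>3d+3$ and $9\cdot79\le d$. Theorem \ref{thm:ard} therefore gives $n_{\rm ARD}(1024)=79$.

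\section{Discussion}\label{sec:discussion}

The isotropic 2-RBF model can be identified from as many kernel entries as it has parameters. We have shown that this property is lost for both standard anisotropic models in high dimension, and we have found their smallest identifying designs up to lower-order terms.

The results concern exact identifiability of all parameter values. The lower bounds provide some confounded pair on each design; they do not say that a typical parameter is confounded. The upper bounds give neither an explicit design nor a rate of estimation. For full anisotropy, the second-order term remains undetermined between about $-\sqrt d$ and $7\sqrt d$. We have also not determined the thresholds for sums of three or more kernels.

\end{document}
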